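# How Many Tasks Identify a Tensor Representation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the tensor model of meta-learning of Deng, Guo, Hsu and Mandal, a response is a trilinear function of an input, an observed task feature and a latent task feature. We ask how much noiseless data determines a generic such tensor when the learner knows nothing about the latent features. We answer this for all dimensions and all per-task sample sizes. Two explicit inequalities are necessary and sufficient for the data to leave finitely many representations, and one further task gives uniqueness. The first inequality counts parameters. The second produces an infinite staircase of thresholds, which are given by Fibonacci numbers when there are three observed task features. On the staircase, one linear system recovers the representation from the least possible number of fully observed tasks. The main step is a theorem about matrices of polynomials, which also proves a 2011 conjecture of Huizenga on Steiner bundles.

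## 1 Introduction

Meta-learning uses data from earlier tasks to reduce the data needed on a later one. The earlier tasks have a cost too, and finding another task is often harder than sampling an existing one again. It is therefore useful to know how many tasks are needed, and how far extra samples can replace them.

Deng, Guo, Hsu and Mandal [1] proposed a model for tasks that carry side information. The mean response is $A(X,Y,Z)$, where $A$ is a shared tensor, $X\in\mathbb R^d$ is the input, $Y\in\mathbb R^m$ is an observed task feature and $Z\in\mathbb R^k$ is a latent one. The regression vector of a task lies in a subspace of dimension at most $k$ that can move with $Y$. A task reveals at most one vector of its subspace, and no value of $Y$ is seen twice.

We study two questions. (1) For which sample sizes $n_1,\dots,n_T$ do $T$ tasks determine the moving subspace? (2) Can it be computed from the least possible number of tasks?

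### 1.1 Contributions

**Exact Threshold.** Theorem 1 gives a necessary and sufficient condition for finite identifiability of a generic tensor. It locates unique identifiability to within one task. Counting parameters gives the right answer when $d^2+k^2\le mdk$, but can fail otherwise. For example, with $m=3$ and $k=100$, dimension $d=300$ needs 400 fully observed tasks. Dimension $d=299$ needs 420, although the count predicts 401.

**Balanced Restrictions.** Theorem 2 shows that a generic tensor with only scalar symmetries defines a balanced vector bundle on a generic rational curve of any degree. This contains the statement conjectured by Huizenga [2].

**Estimation.** When $d^2+k^2>mdk$ and every task has at least $d$ samples, Theorem 3 gives the exact threshold for uniqueness and a polynomial-time algorithm that attains it.

### 1.2 Related Work

Estimation of one subspace shared by all tasks was studied by Tripuraneni, Jin and Jordan [3], with recent sharp rates by Cai, Chakraborty and Kpotufe [4]. Denevi, Pontil and Ciliberto [5] let the representation depend on side information and bound its excess risk. These works do not give identifiability thresholds for a moving subspace.

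The closest exact result is due to Li, Lee and Bresler [6], on blind calibration. In our notation, they treat $k=1$, $d\le m$ and fully observed tasks, and obtain the threshold $T\ge(dm-1)/(d-1)$. We allow all latent dimensions and sample sizes. The Jacobian method and the distinction between finite and unique identifiability come from matrix completion [7, 8].

We use the decomposition of generic matrix tuples due to Kac [9]; see also Brambilla [10]. Derksen and Makam [11] used it to find sample thresholds for matrix normal models.

Huizenga [2] proved interpolation results by restricting Steiner bundles to rational curves, and we borrow that strategy. Apart from a discrete set of slopes, his restriction theorem requires replacing $(k,d)$ by a sufficiently large multiple. He conjectured that this is unnecessary [2, after Theorem 1.7, and Remark 3.2]. We know of no earlier proof. Our application needs both the removal of the multiple and an extension to curves of every degree.

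## 2 Preliminaries

We write $(d,m,k)$ for the dimensions $(d_1,d_2,d_3)$ of [1]. We assume $d>k\ge1$ and $m\ge2$, and put $p=d-k$. If $d\le k$, a generic tensor places no restriction on the tasks. The case $m=1$ is the matrix model.

**Response model.** Regard $A\in\mathbb R^{d\times m\times k}$ as a tuple of $d\times k$ matrices $A_1,\dots,A_m$, and write $A(y)=\sum_j y_jA_j$. Task $t$ has a design $X_t\in\mathbb R^{n_t\times d}$ and responses
$$R_t=X_tA(Y_t)Z_t+\varepsilon_t .$$
We take $\varepsilon_t=0$ except in Corollary 1.

**Training data.** The learner sees $(X_t,Y_t,R_t)$ for $t\in[T]$. A tensor $A'$ is *consistent* if $R_t\in\operatorname{im}X_tA'(Y_t)$ for every $t$.

Replacing $(A_j,Z_t)$ by $(A_jG,G^{-1}Z_t)$, for an invertible $G$, leaves the data unchanged. The object to be learned is therefore the *representation*
$$[A]=\operatorname{span}\{A_{::1},\dots,A_{::k}\}\subseteq\mathbb R^{d\times m},$$
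which specifies $A$ up to this change of latent basis. It is *finitely identifiable* if the consistent tensors have finitely many representations. It is *uniquely identifiable* if they have only one.

**Notations.** "Generic" means outside a proper algebraic subset. "Almost every" refers to Lebesgue measure on the instances $(A,(X_t,Y_t,Z_t)_t)$. Our statements thus hold with probability one under any joint density, and $Z_t$ may depend on $Y_t$.

Two tensors are *isomorphic* if $A'_j=PA_jQ^{-1}$ for all $j$, with $P,Q$ invertible. A tensor is *simple* if the equations $UA_j=A_jV$ force $(U,V)=(cI,cI)$ for a scalar $c$. A vector bundle $\bigoplus_i\mathcal O(b_i)$ on $\mathbb P^1$ is *balanced* if the $b_i$ differ by at most one.

**The staircase.** Define
$$a_0=0,\qquad a_1=1,\qquad a_{i+1}=ma_i-a_{i-1}.$$
These numbers satisfy $a_i^2-a_{i+1}a_{i-1}=1$, and $a_{i+1}/a_i$ decreases to $(m+\sqrt{m^2-4})/2$.

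We say the dimensions are *on the staircase* if $d^2+k^2>mdk$. In that case, let $\nu\ge1$ be the least index with $a_{\nu+1}/a_\nu\le d/k$, and set
$$u=ka_\nu-da_{\nu-1}\ge1,\qquad v=da_\nu-ka_{\nu+1}\ge0,$$
$$k'=ua_\nu,\qquad d'=ua_{\nu+1},\qquad p'=d'-k'.$$
Then $(k,d)=u(a_\nu,a_{\nu+1})+v(a_{\nu-1},a_\nu)$.

**Fact 1** (Kronecker for $m=2$; [9, Theorem 4] and [10, Theorem 3.2] for $m\ge3$). *Over $\mathbb C$:*

1. *If $d^2+k^2-mdk\le1$, a generic tensor is simple.*
2. *On the staircase there is a dense isomorphism class $\Omega$. It is the class of the block diagonal tensor $F_\nu^{\oplus u}\oplus F_{\nu-1}^{\oplus v}$, where $F_i$ is a generic tuple of $a_{i+1}\times a_i$ matrices.*

For $m=2$, this says that a generic pencil $\lambda A_1+\mu A_2$ is injective at every point of $\mathbb P^1$, with a balanced cokernel of rank $p$ and degree $k$.

## 3 Identifiability

We first show that the subspace moves with the side information only when the CP rank exceeds the latent dimension.

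**Proposition 1.** *Let $A=[\![I_r;A^1,A^2,A^3]\!]$ be a sum of $r$ rank-one tensors. For almost all factors and tasks:*

1. *If $r\le k$, replacing $A^2$ by almost any other matrix gives a consistent tensor, whatever the amount of data.*
2. *If $r>k$, every $n_t>k$, and $T>r(d+m+k-2)-k^2$, then every consistent tensor of CP rank at most $r$ has representation $[A]$.*

The orthogonality assumption (B1) of [1] forces $r\le k$. In that case $A^2$ can be learned only from assumptions on the latent features. Part 1 also conflicts with the noiseless case of [1, Theorem 1]. The difficulty is that the design there annihilates $x\otimes y\otimes e_t$ whenever $y\perp Y_t$. We do not use that theorem.

### 3.1 The Exact Threshold

From now on there is no restriction on the CP rank. Put
$$q_t=\max(n_t-k,0),\qquad N(\ell)=\sum_{t=1}^T\min(q_t,\ell),$$
and consider the following conditions. The second is imposed only on the staircase.

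- **(C1)** $N(p)\ge k(dm-k)$.
- **(C2)** $N(p')\ge k(d'm-k')$.

**Theorem 1.** *Fix $n_1,\dots,n_T$. For almost every instance:*

1. *If the conditions hold, then $[A]$ is finitely identifiable.*
2. *If a condition fails by an amount $\delta>0$, the consistent representations include a $\delta$-dimensional manifold through $[A]$.*
3. *If the conditions still hold after deleting some task with $n_t>k$, then $[A]$ is uniquely identifiable.*

With $n>k$ samples in every task, the threshold for finite identifiability is therefore
$$T^*(n)=\left\lceil k\cdot\max\left\{\frac{dm-k}{\min(n,d)-k},\ \frac{a_{\nu+2}}{a_{\nu+1}-a_\nu}\right\}\right\rceil ,\tag{1}$$
where the second term is omitted off the staircase. Uniqueness holds with $T^*(n)+1$ tasks.

The proof is in Appendix B, and we outline it here. Condition (C1) compares equations with unknowns, after each task has spent $k$ samples on $Z_t$. Condition (C2) makes the same comparison for perturbations with values in the block $F_\nu^{\oplus u}$.

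For sufficiency, we place the tasks on a polynomial curve $(y(s),z(s))$ of degrees $k(m-1)$ and $k-1$. Perturbations of $[A]$ then correspond to $p$-tuples of polynomials in $s$. Task $t$ can force any $\min(q_t,p)$ of these polynomials to vanish at a point. It remains to know their degrees, which the next theorem supplies.

**Theorem 2.** *Suppose $d^2+k^2-mdk\le1$, and let $D\ge1$. For a generic complex tensor $A$ and a generic vector $y$ of $m$ binary forms of degree $D$, the map*
$$A(y):\mathcal O(-D)^k\longrightarrow\mathcal O^d$$
*is injective at every point of $\mathbb P^1$, and its cokernel is balanced.*

The matrix $A(y)$ is far from generic among polynomial matrices, because its $D+1$ coefficients span a space of dimension at most $m$.

Taking $(k,d)=(\kappa s,\kappa(s+r))$ and $D=r$, with $d^2+k^2<mdk$, gives the cokernel $\mathcal O(s)^{\kappa r}$ for every $\kappa\ge1$. These are the cases of Huizenga's conjecture left open in [2].

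### 3.2 Noise and Meta-Test

Let $B=A\times_3\mathcal Z$ be the tensor whose $t$-th slice is $\sum_l Z_{t,l}A_{::l}$. Unfolded into a $dm\times T$ matrix, it has rank at most $k$. The mean responses are given by the linear map $\mathfrak X(B)=(X_tB_{::t}Y_t)_t$.

**Corollary 1.** *Suppose every $n_t>k$ and the hypothesis of Theorem 1(3) holds. Fix $L\ge\|B\|_F$. Let $\widehat B$ minimize $\|R-\mathfrak X(B')\|_2$ subject to $\operatorname{rank}B'\le k$ and $\|B'\|_F\le L$. For almost every instance there is a finite $C$, depending on the instance and on $L$, such that*
$$\|\widehat B-B\|_F\le C\|\varepsilon\|_2\qquad\text{for every noise vector }\varepsilon .$$

Once $[A]$ is known, $k$ noiseless samples determine the regression vector of a new task. A representation that ignores the side information must contain all the spaces $\operatorname{im}A(y)$, so it needs dimension $\min(d,mk)$. The ambiguity in Theorem 1(2) also matters at test time: by Lemma 1 below, every wrong representation misses the regression vector of almost every new task.

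## 4 Linear-System Based Estimation

On the staircase, two generic tensors are isomorphic. We can therefore draw one at random and solve for the change of input coordinates that relates it to $A$. Solving for the inverse of that change makes the equations linear. The same device is used in self-calibration [12] and in the direct linear transformation of computer vision.

> **Algorithm 1: Linear-System Based Estimation**
>
> **Input:** $(X_t,Y_t,R_t)$ for $t\in[T]$, with $n_t\ge d$.
>
> 1. Solve $X_t\beta_t=R_t$ for each $t$.
> 2. Draw a standard Gaussian tensor $A^0$.
> 3. Compute the linear space $\mathcal H=\{H\in\mathbb R^{d\times d}:H\beta_t\in\operatorname{im}A^0(Y_t)\text{ for all }t\}$.
> 4. Draw a standard Gaussian element $H$ of $\mathcal H$.
>
> **Output:** $\widehat A=H^{-1}A^0$.

**Theorem 3.** *On the staircase, suppose every $n_t\ge d$. For almost every instance, $[A]$ is uniquely identifiable if and only if*
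$$T\ge\frac{k\,a_{\nu+2}}{a_{\nu+1}-a_\nu}.$$
*In that case Algorithm 1 returns $[\widehat A]=[A]$ with probability one, using polynomially many arithmetic operations.*

## 5 Examples

Suppose every task has at least $d$ samples. For $d\ge mk$, the threshold is $k(m+1)$. For $m=2$, it is $k(2+\lceil k/p\rceil)$.

For $m=3$, the $a_i$ are the alternate Fibonacci numbers $0,1,3,8,21,\dots$. Before rounding, the number of tasks per latent dimension is as follows.

| $d/k$ | $[3,\infty)$ | $[8/3,\,3)$ | $[21/8,\,8/3)$ | $[55/21,\,21/8)$ |
|---|---|---|---|---|
| $T^*/k$ | $4$ | $21/5$ | $55/13$ | $144/34$ |

The steps accumulate at $d/k=\varphi^2$ and $T^*/k=\varphi^3$, where $\varphi$ is the golden ratio. For smaller $d/k$, the parameter count is exact. Evaluating (1) at $m=3$ and $k=100$ gives:

| $d$ | 1000 | 300 | 299 | 267 | 266 | 200 |
|---|---|---|---|---|---|---|
| Parameter count | 323 | 400 | 401 | 420 | 421 | 500 |
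| True threshold | 400 | 400 | 420 | 420 | 424 | 500 |

## 6 Conclusion and Open Questions

Two inequalities decide whether a collection of tasks determines a generic tensor representation up to finitely many choices. Outside Theorem 3, we have not decided when the extra task for uniqueness is necessary. The exact threshold for intermediate CP ranks is also open. Finally, the constant in Corollary 1 is not explicit, and it would be useful to know how it grows near the threshold.

## Appendix A. Proof of Proposition 1

**Lemma 1.** *Suppose $\lambda A_1+\mu A_2$ is injective for all complex $(\lambda,\mu)\ne0$. Let $A'$ be a real or complex tensor with $[A']\ne[A]$. Then almost every task $(X,Y,Z)$ with more than $k$ samples satisfies $XA(Y)Z\notin\operatorname{im}XA'(Y)$.*

*Proof.* The maximal minors of $A(y)$ have no nonconstant common factor. Such a factor would be homogeneous, and so would vanish at a nonzero point of $\operatorname{span}_{\mathbb C}(e_1,e_2)$.

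Suppose $\operatorname{im}A(y)\subseteq\operatorname{im}A'(y)$ for generic $y$. Both spaces then have dimension $k$. Hence $A'(y)=A(y)G(y)$ for a generically invertible rational matrix $G$, homogeneous of degree zero. By Cramer's rule, multiplying $G$ by any maximal minor of $A(y)$ gives a polynomial matrix. The minors are coprime, so $G$ is polynomial and therefore constant. This contradicts $[A']\ne[A]$.

Thus, if $\rho\le k$ is the generic rank of $A'(y)$, the matrix $(A'(Y)\mid A(Y)Z)$ has rank $\rho+1$ for almost every $(Y,Z)$. Multiplication by almost every $X$ with at least $k+1$ rows preserves this rank. ∎

*Proof of Proposition 1.* We have $A(y)=A^1\operatorname{diag}(A^{2\top}y)A^{3\top}$. If $r\le k$, then $A^{3\top}$ is surjective. So $\operatorname{im}A(Y_t)=\operatorname{im}A^1$ as long as no column of $A^2$ is orthogonal to $Y_t$. This proves part 1.

Let $r>k$. The hypothesis of Lemma 1 is Zariski open. It holds for
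$$A(y)=\operatorname{diag}(y_1+\ell y_2)_{\ell=0}^k\,M,$$
padded with zero rows, where $M$ is a $(k+1)\times k$ matrix whose maximal minors are all nonzero. This tensor has CP rank at most $k+1$, so the hypothesis holds for almost all factors.

Fix such an $A$. Let $S$ be the set of tensors $A'$ of CP rank at most $r$ with $[A']\ne[A]$. It is semialgebraic, of dimension at most $r(d+m+k-2)$. By Lemma 1, the collections of $T$ tasks consistent with a given $A'\in S$ have codimension at least $T$. Count the dimension of the set of consistent pairs $(A',\text{tasks})$ and project to the tasks. For almost all tasks, the consistent part $S'$ of $S$ then has dimension at most $\dim S-T<k^2$.

The set $S'$ is invariant under $GL_k$, so it contains no tensor with $\dim[A']=k$. Suppose it contains one with $\dim[A']<k$. Then $[A']$ lies in the span of $r$ rank-one matrices, and we may choose this span to have dimension $\min(r,dm)>k$. Infinitely many $k$-dimensional subspaces of the span contain $[A']$. Each is the representation of a consistent tensor of CP rank at most $r$, a contradiction. Hence $S'$ is empty. ∎

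## Appendix B. Proof of Theorem 1

Let $\Phi(A,Z)=(X_tA(Y_t)Z_t)_t$. The projection of $\ker d\Phi$ to the tensor coordinates is
$$K=\{\dot A:\ X_t\dot A(Y_t)Z_t\in\operatorname{im}X_tA(Y_t)\text{ for all }t\}.$$
It contains $K_0=\{AG:G\in\mathbb C^{k\times k}\}$.

Call a complex instance *regular* if $\dim[A]=k$ and every $X_tA(Y_t)$ has rank $\min(n_t,k)$. Generic instances are regular. On regular instances,
$$\dim K_0=k^2,\qquad \dim\ker d\Phi=\dim K+\sum_t\max(k-n_t,0).$$
So the generic value of $\dim K$ is its minimum over regular instances. Lemmas 2 and 3 below control this value.

**Part 1.** Discard the tasks with $n_t\le k$. This preserves the conditions and can only enlarge the consistent set. Condition (C1) gives $T\ge k$. By Lemma 3, for almost all $(X_t,Y_t)_t$, the generic rank of $d\Phi$ is $dmk+kT-k^2$.

This number is the dimension of the irreducible variety $\mathcal M$ of complex $dm\times T$ matrices of rank at most $k$. The map $\pi(A,Z)=A\times_3\mathcal Z$ is onto $\mathcal M$, and $\Phi=\mathfrak X\circ\pi$. Therefore $\mathfrak X|_{\mathcal M}$ is generically finite, and $\mathfrak X$ is injective on the tangent space of $\mathcal M$ at a generic point. A proper closed subset of $\mathcal M$ has an image of smaller dimension. We obtain:

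> $(*)$ For any fixed proper closed $\mathcal M_0\subset\mathcal M$, the fiber of $\mathfrak X|_{\mathcal M}$ through a generic $B$ is finite and misses $\mathcal M_0$.

Take $\mathcal M_0$ to be the matrices of rank less than $k$. If $A'$ is consistent, with latent features $Z'$, then $\pi(A',Z')$ lies in this fiber. It has rank $k$, so its column space is $[A']$. Hence there are finitely many consistent representations, even over $\mathbb C$. The excluded real instances form a null set.

**Part 2.** At almost every real instance, $d\Phi$ has locally constant rank. The real fiber of $\Phi$ is then locally a manifold with tangent space $\ker d\Phi$. Map this manifold to the Grassmannian by $(A',Z')\mapsto[A']$. The differential has rank $\dim K/K_0$, which is at least $\delta$ by Lemma 2. So the image contains a $\delta$-dimensional manifold through $[A]$.

**Part 3.** By part 1, the remaining tasks leave finitely many representations. A generic $A$ satisfies the hypothesis of Lemma 1, so the deleted task almost surely excludes each wrong one. ∎

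**Lemma 2.** *For a generic instance, $\dim K/K_0\ge k(dm-k)-N(p)$. On the staircase, also $\dim K/K_0\ge k(d'm-k')-N(p')$.*

*Proof.* Task $t$ requires $\dot A(Y_t)Z_t$ to lie in $W_t=\ker X_t+\operatorname{im}A(Y_t)$. This space has codimension $\min(q_t,p)$, which gives the first bound.

On the staircase, Fact 1 gives splittings $\mathbb C^d=U\oplus U'$ and $\mathbb C^k=V\oplus V'$ in which $A$ is block diagonal, with $\dim U=d'$ and $\dim V=k'$. The tensors $\dot A$ with values in $U$ form a space of dimension $d'mk$.

The codimension of $W_t\cap U$ in $U$ is at most $q_t$. It is also at most $p'$, because $W_t\cap U$ contains the $k'$-dimensional space $A(Y_t)V$. So the tasks impose at most $N(p')$ conditions on these tensors. Finally, $AG$ has values in $U$ only if $\operatorname{im}G\subseteq V$, and such $G$ form a space of dimension $kk'$. ∎

**Lemma 3.** *If the conditions hold, some regular instance has $K=K_0$.*

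*Proof.* **The curve.** Put $D=k(m-1)$ and $z(s)=(1,s,\dots,s^{k-1})^\top$. Let $y(s)$ be a generic vector of $m$ polynomials of degree $D$. The $mk$ products $y_j(s)z_l(s)$ are linearly independent, since this condition is open and holds for $y_j=s^{k(j-1)}$.

Off the staircase, take $A$ generic. On the staircase, take $A=F_\nu^{\oplus u}\oplus F_{\nu-1}^{\oplus v}$. Apply Theorem 2 to $A$ in the first case and to each block in the second. This is allowed because $a_i^2+a_{i+1}^2-ma_ia_{i+1}=1$. The block $F_0$ needs no argument, as its cokernel is $\mathcal O$. We obtain an exact sequence of vector bundles
$$0\to\mathcal O(-D)^k\xrightarrow{A(y)}\mathcal O^d\xrightarrow{(\xi_1,\dots,\xi_p)}\bigoplus_{i=1}^p\mathcal O(b_i)\to0.\tag{2}$$
Here $\xi_i(s)$ is a row of polynomials of degree at most $b_i$, and $\sum_i b_i=Dk$.

Set $h_i=b_i+mk$, so that $\sum_i h_i=k(dm-k)$. Off the staircase, the $h_i$ differ by at most one.

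On the staircase, they form two groups, of sizes $p'$ and $p-p'$. Within each group they differ by at most one. The first group has sum
$$Dk'+p'mk=k(d'm-k').$$
If the second group is nonempty, the first has the larger mean, because $a_\nu/(a_{\nu+1}-a_\nu)>a_{\nu-1}/(a_\nu-a_{\nu-1})$.

**The tasks.** By Lemma 4 below, there are sets $I_t\subseteq[p]$ with $|I_t|\le q_t$ such that each $i$ belongs to at least $h_i$ of them. Choose distinct numbers $s_t$, and put $Y_t=y(s_t)$ and $Z_t=z(s_t)$.

If $n_t\le k$, let $X_t$ consist of $n_t$ rows of a left inverse of $A(Y_t)$. Otherwise, let it consist of a whole left inverse, the rows $\xi_i(s_t)$ for $i\in I_t$, and zero rows as needed. This instance is regular.

**The kernel.** Let $\dot A\in K$, and put $w(s)=\dot A(y(s))z(s)$, a vector of degree at most $mk-1$. The polynomial $\xi_i(s)w(s)$ has degree less than $h_i$, and it vanishes at $s_t$ whenever $i\in I_t$. It is therefore zero.

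Twisting (2) by $\mathcal O(mk-1)$ shows that $w(s)=A(y(s))g(s)$, with $g$ of degree at most $mk-1-D=k-1$. Write $g(s)=Gz(s)$ for a constant matrix $G$. The independence of the products $y_jz_l$ gives $\dot A=AG$. ∎

**Lemma 4.** *For the integers $h_i$ constructed above, the conditions imply that the sets $I_t$ exist.*

*Proof.* We use the Gale–Ryser flow argument. Join a source to task $t$ with capacity $q_t$. Join each task to each $i\in[p]$ with capacity one, and join $i$ to a sink with capacity $h_i$. By the integral max-flow min-cut theorem, it suffices to show
$$\sum_{i\in J}h_i\le N(|J|)\qquad\text{for all }J\subseteq[p].$$

Sort the $h_i$ in decreasing order, and put $c_i=\#\{t:q_t\ge i\}$. The $c_i$ are nonincreasing, and $N(\ell)=\sum_{i\le\ell}c_i$. We must show that $\Delta(\ell)=\sum_{i\le\ell}(h_i-c_i)$ is never positive.

Suppose $\Delta(a)\le0$, $\Delta(b)\le0$, and the $h_i$ with $a<i\le b$ differ by at most one. Then $\Delta\le0$ throughout $[a,b]$. Otherwise there would be $a<i<i'\le b$ with $h_i>c_i\ge c_{i'}>h_{i'}$, giving $h_i-h_{i'}\ge2$.

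Off the staircase, apply this observation to $[0,p]$, using (C1). On the staircase, if the first group can be sorted first, apply it to $[0,p']$ and $[p',p]$, using both conditions.

In the remaining case, some member of the second group exceeds the minimum $x$ of the first. The first group lies in $\{x,x+1\}$ and has mean less than $x+1$. The second has a smaller mean, so it contains a value at most $x$. It therefore also lies in $\{x,x+1\}$, and the observation applies to $[0,p]$. ∎

## Appendix C. Proof of Theorem 2

The conclusion is Zariski open in $(A,y)$, so one example is enough. We construct it on a chain of lines and then smooth the chain.

**Bundles on a chain.** Indices of slices are read modulo $m$. By Fact 1, choose a simple tensor $A$ such that every pencil $\lambda A_j+\mu A_{j+1}$ is injective on $\mathbb P^1$ and has a balanced cokernel $\mathcal E_j$. Put $M_j=\mathbb C^d/\operatorname{im}A_j$. The fibers of $\mathcal E_j$ at $(1:0)$ and $(0:1)$ are $M_j$ and $M_{j+1}$.

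Let $C=C_1\cup\dots\cup C_D$ be a chain of projective lines, with $(0:1)\in C_{i-1}$ joined to $(1:0)\in C_i$. Define $y^0:C\to\mathbb P^{m-1}$ by $y^0=\lambda e_i+\mu e_{i+1}$ on $C_i$. The chain thus winds around the coordinate $m$-gon.

For $\gamma\in\Gamma=\prod_{j=1}^mGL(M_j)$, define a bundle $\mathcal E(\gamma)$ on $C$ as follows. Its restriction to $C_i$ is $\mathcal E_i$. At the node $C_{i-1}\cap C_i$, a vector $x\in M_i$ in the fiber of $\mathcal E_i$ is identified with $\gamma_ix$ in the fiber of $\mathcal E_{i-1}$.

A chain has no cycle. Multiplying any $\gamma_j$ by a nonzero scalar therefore gives an isomorphic bundle, by rescaling the components one after another. For the same reason, a line bundle on $C$ is determined by its degrees on the initial segments $C_1\cup\dots\cup C_i$. Define $L_+$ and $L_-$ by taking these degrees to be, respectively,
$$-\lceil ik/p\rceil-\mathbf 1_{i=D}\qquad\text{and}\qquad\lfloor ik/p\rfloor-\mathbf 1_{i=D}.$$
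Call $\gamma$ *good* if
$$H^0(C,\mathcal E(\gamma)\otimes L_+)=0\quad\text{and}\quad H^0(C,\mathcal E(\gamma)^*\otimes L_-)=0.\tag{3}$$

By Lemma 5 below, there are good $\gamma$ arbitrarily close to the identity. Rescaling $\gamma_1$ by a scalar close to one, we may assume $\prod_j\det\gamma_j=1$. Lemma 6 then gives a tensor $A'$ for which $A'(y^0)$ is injective at every point of $C$, with cokernel $\mathcal E(\gamma)$.

**Smoothing.** Start with $\mathbb P^1\times\mathbb A^1\to\mathbb A^1$. Blow up a smooth point of the fiber over $0$, lying on its newest component, and do this $D-1$ times in all. The result is a flat projective family with smooth total space, central fiber $C$, and all other fibers $\mathbb P^1$.

Every line bundle on $C$ extends to this family. Indeed, the pullback of $\mathcal O_{\mathbb P^1}(1)$ has degree one on $C_1$ and zero elsewhere. The divisor $C_{i+1}+\dots+C_D$ has degree one on $C_i$, minus one on $C_{i+1}$, and zero elsewhere. These degree vectors generate $\mathbb Z^D$.

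Extend $L_+$, $L_-$ and $L=(y^0)^*\mathcal O(1)$. Since $L$ has degree one on each component, $H^1(C,L)=0$. By cohomology and base change, the $m$ sections defining $y^0$ extend over a neighborhood of $0$. Call the extended vector $y$.

By properness, $A'(y)$ is injective at every point of every nearby fiber, so its cokernel is a vector bundle there. On a nearby smooth fiber, $y$ has degree $D$, and the cokernel is some $\mathcal E=\bigoplus_i\mathcal O(b_i)$. Upper semicontinuity and (3) give
$$H^0\big(\mathcal E(-\lceil Dk/p\rceil-1)\big)=0,\qquad H^0\big(\mathcal E^*(\lfloor Dk/p\rfloor-1)\big)=0.$$
Hence $\lfloor Dk/p\rfloor\le b_i\le\lceil Dk/p\rceil$ for every $i$, and $(A',y)$ is the required example. ∎

The next proof spreads degrees evenly along the chain. It is modeled on the description of stable bundles on cycles of lines [13].

**Lemma 5.** *The good gluings form a dense Zariski open subset of $\Gamma$.*

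*Proof.* Each space in (3) is the kernel of a matrix of matching conditions at the nodes, whose entries are regular functions of $\gamma$. So goodness is open. Since $\Gamma$ is irreducible, it suffices to find one good $\gamma$.

Each $\mathcal E_j$ is balanced of rank $p$ and degree $k$, so we can fix decompositions
$$\mathcal E_j\cong\bigoplus_{c=0}^{p-1}\mathcal O\big(\lfloor(c+k)/p\rfloor\big).$$
Choose $\gamma_{j+1}$ to identify summand $c$ of $\mathcal E_j$ with summand $(c+k)\bmod p$ of $\mathcal E_{j+1}$. Then $\mathcal E(\gamma)$ is a direct sum of $p$ line bundles. By telescoping, the one that begins with summand $c$ has degree
$$\lfloor(c+ik)/p\rfloor\in\{\lfloor ik/p\rfloor,\ \lceil ik/p\rceil\}$$
on the first $i$ components.

Take any of the resulting summands of $\mathcal E(\gamma)\otimes L_+$ or $\mathcal E(\gamma)^*\otimes L_-$. Let $S_i$ be its degree on the first $i$ components. By the definition of $L_\pm$,
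$$S_0=0,\qquad S_i\in\{-1,0\}\ \text{ for }0<i<D,\qquad S_D\le-1.$$

Suppose this line bundle has a nonzero section. Let $C_{a+1},\dots,C_b$ be a maximal run of components on none of which the section is identically zero. Counted on each component with multiplicity, it has $S_b-S_a$ zeros on this run. It vanishes at the left end if $a>0$, and at the right end if $b<D$. Thus
$$S_b-S_a\ge\mathbf 1_{a>0}+\mathbf 1_{b<D}.$$
But $-S_a\le\mathbf 1_{a>0}$ and $S_b\le\mathbf 1_{b<D}-1$, a contradiction. ∎

The gluing just constructed need not come from a tensor. Simplicity ensures that gluings near the identity do, up to a scalar. The trace computation below is the usual one for the moment map of a quiver [14].

**Lemma 6.** *Let $\gamma$ be sufficiently close to the identity, with $\prod_j\det\gamma_j=1$. There is a tensor $A'$ such that $A'(y^0)$ is injective at every point of $C$ and has cokernel isomorphic to $\mathcal E(\gamma)$.*

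*Proof.* Consider the groups
$$\Pi_j=\{(P,Q)\in GL_d\times GL_k:\ PA_j=A_jQ\}.$$
Since $A_j$ is injective, $\Pi_j$ is the group of automorphisms of $\mathbb C^d$ preserving $\operatorname{im}A_j$. It maps onto $GL(M_j)$. Writing $\overline P$ for the induced map, we have $\det P=\det Q\cdot\det\overline P$.

Define $\Psi:\prod_j\Pi_j\to\Gamma\times GL_d\times GL_k$ by
$$\Psi\big((P_j,Q_j)_j\big)=\big((\overline P_j)_j,\ P_1\cdots P_m,\ Q_1\cdots Q_m\big).$$
Its image lies in the smooth hypersurface
$$W=\Big\{(\gamma,P,Q):\det P=\det Q\prod_j\det\gamma_j\Big\}.$$

We claim that $\Psi$ is a submersion to $W$ at the identity. Its differential surjects onto the tangent space of $\Gamma$. For arbitrary $k\times d$ matrices $\phi_j$, the pair $(A_j\phi_j,\phi_jA_j)$ is tangent to $\Pi_j$ and induces zero on $M_j$. The differential sends this tuple of pairs to
$$\Big(0,\ \sum_jA_j\phi_j,\ \sum_j\phi_jA_j\Big).$$

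A functional $(\dot P,\dot Q)\mapsto\operatorname{tr}(U\dot P)-\operatorname{tr}(V\dot Q)$ takes the value $\sum_j\operatorname{tr}\big((UA_j-A_jV)\phi_j\big)$ on this vector. It vanishes for all choices of the $\phi_j$ exactly when $UA_j=A_jV$ for every $j$. Since $A$ is simple, such functionals form a line. The image of $d\Psi$ therefore has codimension at most one in the ambient tangent space, which proves the claim.

By the implicit function theorem, $(\gamma,I,I)=\Psi((P_j,Q_j)_j)$ for some $(P_j,Q_j)\in\Pi_j$. Put $G_j=P_1\cdots P_j$ and $H_j=Q_1\cdots Q_j$, so that $G_0=G_m=I$ and $H_0=H_m=I$. Define
$$A'_j=G_jA_jH_j^{-1}=G_{j-1}A_jH_{j-1}^{-1}.$$
For every $j$, including $j=m$,
$$\lambda A'_j+\mu A'_{j+1}=G_j(\lambda A_j+\mu A_{j+1})H_j^{-1}.$$
So this pencil is injective, and $G_j$ identifies $\mathcal E_j$ with its cokernel.

At a node over $e_j$, we have $G_j=G_{j-1}P_j$. Thus $x\in M_j$, viewed in $\mathcal E_j$, has the same image as $\gamma_jx$, viewed in $\mathcal E_{j-1}$. This is the gluing that defines $\mathcal E(\gamma)$. ∎

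## Appendix D. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* When every $n_t\ge d$, conditions (C1) and (C2) read
$$T\ge km+k(m-1)\frac{k}{p},\qquad T\ge km+k(m-1)\frac{k'}{p'}=\frac{k\,a_{\nu+2}}{a_{\nu+1}-a_\nu}.$$
Since $k'/p'\ge k/p$, the second implies the first. Necessity follows from Theorem 1(2).

Suppose the inequality holds. The set $\pi(\Omega\times\mathbb C^{kT})$ is constructible and dense in $\mathcal M$. Choose a proper closed $\mathcal M_0$ containing its complement and all matrices of rank less than $k$. By $(*)$, for almost every instance there are finitely many consistent complex representations, and every consistent tensor lies in $\Omega$.

With probability one, $A^0\in\Omega$. Every consistent tensor then has the form $H^{-1}A^0G$ with $H$ and $G$ invertible. Such a tensor is consistent exactly when $H$ lies in the complexification $\mathcal H_{\mathbb C}$ of $\mathcal H$. So the consistent representations are the image of the continuous map
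$$\mathcal H_{\mathbb C}\cap GL_d(\mathbb C)\ni H\longmapsto[H^{-1}A^0].$$

The domain is nonempty because $A$ is consistent. It is Zariski open in a complex vector space, so it is connected. The image is finite, and hence is the single point $[A]$. This proves uniqueness.

Finally, the determinant is not identically zero on $\mathcal H_{\mathbb C}$, so it is not identically zero on $\mathcal H$. The matrix drawn in step 4 is therefore invertible with probability one, and $[\widehat A]=[A]$. ∎

*Proof of Corollary 1.* By Theorem 1(3) and the injectivity of each $X_tA(Y_t)$, the point $B$ is the only real point of $\mathcal M$ in its fiber. Appendix B also shows that $\mathfrak X$ is injective on the tangent space of $\mathcal M$ at the smooth point $B$.

Consider the ratio $\|B'-B\|_F/\|\mathfrak X(B'-B)\|_2$ over feasible $B'\ne B$. It is bounded near $B$ by injectivity on the tangent space. It is bounded on the rest of the feasible set by compactness and uniqueness. Since $B$ is feasible, the minimizer satisfies $\|\mathfrak X(\widehat B-B)\|_2\le2\|\varepsilon\|_2$, and the result follows. ∎
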